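\documentclass[a4paper,10pt]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\po}{{\partial\Omega}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\divv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A structure theorem for distributed shape derivatives on rough domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q10, 49Q12, 35R35, 31B25, 28A75}
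\keywords{shape optimization; distributed shape derivatives; Hadamard formula; harmonic measure; rectifiability}

\begin{document}
\begin{abstract}
The shape derivative of a functional constrained by Poisson's equation with Dirichlet conditions has a distributed expression on every bounded open set. We determine exactly when it also has Hadamard's boundary expression, in any dimension, among the open sets satisfying the capacity density condition. We show that if the shape gradient of the torsional rigidity is a measure, then it is the sum of Hadamard's term on a rectifiable set and of a singular term, whose mass is comparable to the weak-$L^2$ tail of the normal derivative. On a set without cracks, such as an arbitrary Jordan domain, the singular term must vanish, and Hadamard's formula follows for all states and adjoints with bounded right-hand sides. This happens if and only if a maximal function of harmonic measure is integrable.
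\end{abstract}
\maketitle

\section{Introduction}

The derivative of a shape functional with a PDE constraint comes in two forms. The distributed form is a volume integral involving the deformation field and its Jacobian. It is the form produced by Lagrangian methods, and the abstract framework of Laurain, Lopes and Nakasato \cite{LLN} delivers it for Dirichlet problems on any bounded open set. The boundary form, due to Hadamard, integrates the product of the normal derivatives of the state and of the adjoint against the normal velocity. It is the form from which optimality conditions and free boundary problems are read. In \cite{LLN,LS} the second form is deduced from the first by an integration by parts, when the domain and the state are regular enough. We ask for which domains this passage is possible.

The known answers are sufficient conditions. The structure theorem of Hadamard and Zol\'esio \cite{DZ} says that a shape gradient is a distribution supported on the boundary, which acts on the normal velocity when the boundary is smooth. Lamboley and Pierre \cite{LP} extended it to sets of finite perimeter, and proved that the gradient of the Dirichlet energy is a measure on Lipschitz domains. On such domains the boundary expression is a Rellich identity \cite{JK}; see \cite{L} for boundary expressions on Lipschitz domains and polygons. Cracks produce additional terms at their tips, see \cite{BCL,St}. For free boundaries which are not assumed to be graphs, the results of \cite{FZ,KW} rely on a Lipschitz bound for the state.

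For the simplest functional, the volume, the question has a complete answer. Its distributed derivative is $\int_\Om\divv\theta$. By De Giorgi's structure theorem \cite{AFP}, if this distribution is a measure, then it is the integral of $\theta\cdot n$ over a rectifiable set. Thus the obviously necessary condition for a boundary expression is also sufficient.

Our main contribution is the corresponding theorem for functionals constrained by the Dirichlet Laplacian. We assume only the capacity density condition, which allows fractal boundaries and rough cracks, and holds for every bounded simply connected planar domain. If the shape gradient of the torsional rigidity is a measure, we identify its absolutely continuous part with respect to $\Hd$ as Hadamard's term. We also determine the mass of its singular part, up to constants, from the tail of the normal derivative (Theorem~\ref{thm1}). We deduce a necessary and sufficient condition for Hadamard's formula (Theorem~\ref{thm2}). In the absence of cracks one functional decides for all: as soon as the gradient of the torsional rigidity is a measure, the classical formula holds for every state and adjoint with bounded right-hand sides.

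The main difficulty is that the hypothesis gives no direct control of the gradient of the state, because the contributions from the two sides of a crack cancel. We first show that where the slope of the state is large compared with the shape gradient, the state is close to the modulus of a linear function. This uses Almgren's frequency as in \cite{CL,GS,TT}. The central step is to prove that in this regime the slope can double only on a set of small harmonic measure, although the crack may be perforated at all smaller scales. Here we combine a stopping time in the manner of David and Semmes \cite{DS} with the computation of Alt, Caffarelli and Friedman \cite{ACF}. The outcome is a weak-type estimate. We upgrade it by the subharmonicity device with which Stein and Weiss \cite{SW} extended the F.~and M.~Riesz theorem. Rectifiability is then supplied by \cite{AHM}.

Section~\ref{sec:main} contains the setting and the main results. In Section~\ref{sec:blow} we analyze the points of large slope, and in Section~\ref{sec:max} we estimate their harmonic measure. The main results are proved in Section~\ref{sec:bdry}. Section~\ref{sec:comp} gives examples and a comparison with earlier work. The proofs of three auxiliary lemmas are collected in the Appendix.

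\section{Structure of distributed shape derivatives}\label{sec:main}

\subsection{Notations and basic estimates}
Let $d\ge2$, let $\Om\subset\R^d$ be a nonempty bounded open set, and put $Z:=\R^d\setminus\Om$ and $\delta(y):=\dist(y,Z)$. We write $B(x,r)$ for open balls, $B_r:=B(0,r)$, and $\|\mu\|$ for the total variation of a measure. Throughout the paper we assume the \emph{capacity density condition}
\begin{equation}\label{cdc}
\operatorname{cap}\big(Z\cap\overline B(x,r),B(x,2r)\big)\ge c_0r^{d-2}\quad\text{for all }x\in Z,\ r>0 .
\end{equation}
It holds if $|Z\cap B(x,r)|\ge cr^d$ for all $x\in Z$ and $r>0$. For $d=2$ it also holds if the components of $Z$ have diameters bounded from below. Constants $c,C>0$ depend only on $d$ and $c_0$, unless a subscript indicates otherwise. The meaning of ``$t$ large'' may depend on $\Om$.

Functions of $H^1_0(\Om)$ are extended by zero. Let
\[
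X:=\{u\in H^1_0(\Om)\ |\ f_u:=-\Delta u|_\Om\in L^\infty(\Om)\},
\]
and let $w\in X$ be the torsion function, defined by $f_w=1$. By \eqref{cdc}, $w$ is continuous on $\R^d$, and $\Om=\{w>0\}$. Denote by $\om^y$ the harmonic measure of $\Om$ with pole $y$. For $u\in X$, the maximum principle and Green's representation give
\begin{equation}\label{omu}
|u|\le\|f_u\|_\infty w,\qquad \Delta u=\om_u-f_u\one_\Om\ \text{ in }\R^d,\qquad \om_u:=\int_\Om f_u(y)\,\om^y\,dy .
\end{equation}
We set $\om:=\om_w$. This is a positive measure on $\po$ of mass $|\Om|$. Testing the equation with $u\phi$ gives
\begin{equation}\label{outer}
\int|\nabla u|^2\phi=\int\tfrac12u^2\Delta\phi+f_uu\phi\quad\text{for all }\phi\in C_c^\infty(\R^d).
\end{equation}
For $x\in Z$ we define the slopes and the maximal function
\[
\Theta(x,r):=\frac1r\sup_{B(x,r)}w,\qquad \alpha(x):=\limsup_{r\to0}\Theta(x,r),\qquad M\om(x):=\sup_{r>0}\frac{\om(B(x,r))}{r^{d-1}} .
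\]
The following estimates are proved in the Appendix.

\begin{lemma}\label{lem:basic}
There is $\kappa=\kappa(d,c_0)\in(0,1)$ such that, for $x\in Z$, $0<r\le R$, $\eta>0$ and $u\in X$ with $|f_u|\le1$,
\begin{gather}
\sup_{B(x,r)}w\le C(r/R)^\kappa\Big(\sup_{B(x,R)}w+R^2\Big),\label{decay}\\
\int_{B(x,r)}|\nabla u|^2\le Cr^d(\Theta(x,2r)+r)^2,\qquad \om(B(x,r))\le Cr^{d-1}(\Theta(x,2r)+r),\label{upper}\\
\Theta(x,r)\le\eta\,\Theta(x,4r)+C_\eta\big(r^{1-d}\om(B(x,2r))+r\big),\label{lower}\\
\Theta(x,r)\le Cr^{1-d}\sum_{k\ge1}2^{-k}\om(B(x,8kr))+Cr.\label{series}
\end{gather}
Moreover, if $x$ is a nearest point of $Z$ to $y\in\Om$, then
\begin{equation}\label{grad}
|\nabla w(y)|\le C\,\Theta(x,2\delta(y)).
\end{equation}
\end{lemma}
In view of \eqref{upper} and \eqref{series}, $\alpha(x)$ is comparable to the upper density $\limsup_{r\to0}r^{1-d}\om(B(x,r))$.

\subsection{Distributed shape gradients}
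For $u,p\in X$ introduce the tensor
\[
S(u,p):=\nabla u\otimes\nabla p+\nabla p\otimes\nabla u-(\nabla u\cdot\nabla p)I_d
\]
and the vector-valued distribution
\begin{equation}\label{Gup}
\langle G_{u,p},\theta\rangle:=\int_\Om S(u,p):D\theta-(f_u\nabla p+f_p\nabla u)\cdot\theta,\qquad\theta\in C_c^\infty(\R^d,\R^d).
\end{equation}
It is supported on $\po$, since $\divv S(u,p)=-f_u\nabla p-f_p\nabla u$ in $\Om$.

These distributions are the shape gradients of Dirichlet problems. Indeed, let $u\in H^1_0(\Om)$ solve $-\Delta u=f$ with $f$ Lipschitz on $\R^d$, and let $J(\Om)=\int_\Om\F(x,u)$ with $\F$ of class $C^1$ and $\F(x,0)=0$. Let the adjoint $p\in H^1_0(\Om)$ solve $-\Delta p=\partial_u\F(x,u)$; its sign is opposite to that in \cite{LLN}. Then \cite[Theorem 1]{LLN}, followed by an integration by parts of the lower-order terms, gives
\[
dJ(\Om)(\theta)=\langle G_{u,p},\theta\rangle .
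\]
A nonzero $\F(x,0)$ only adds the term $\int_\Om\divv(\F(x,0)\theta)$, which does not involve the PDE. Similarly, the gradient of a simple Dirichlet eigenvalue with normalized eigenfunction $u$ is $-G_{u,u}$.

We write $G:=G_{w,w}$ for the gradient of the torsional rigidity $\int_\Om w=\int_\Om|\nabla w|^2$, which is the functional of \cite[Section 5.2]{LLN} with $f=1$. By the Riesz representation theorem, $G$ is a measure if and only if $\langle G,\theta\rangle$ is bounded on $\{\|\theta\|_\infty\le1\}$.

\subsection{Main results}
The following set plays the role of the reduced boundary.

\begin{definition}
We denote by $\Sigma$ the set of $x\in\po$ for which there are a unit vector $n=n(x)$ and numbers $\partial^+w\ge\partial^-w\ge0$, with $\partial^+w>0$, such that
\begin{equation}\label{blow}
\frac{u(x+ry)}r\longrightarrow\partial^+u\,(y\cdot n)_-+\partial^-u\,(y\cdot n)_+\quad\text{as }r\to0
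\end{equation}
holds for $u=w$, locally uniformly in $y$. We say that $\Om$ \emph{has no cracks} if $\partial^-w=0$ at $\Hd$-a.e.\ point of $\Sigma$.
\end{definition}
On a smooth domain $n$ is the outward normal, $\partial^+u=-\partial_nu$ and $\partial^-u=0$. In general, $\Om$ has Lebesgue density one at each point where $\partial^-w>0$. Hence $\Om$ has no cracks if $Z$ has positive upper density at $\Hd$-a.e.\ boundary point.

\begin{proposition}\label{prop:normal}
The set $\Sigma$ is countably $(d-1)$-rectifiable, and it coincides with $\{0<\alpha<\infty\}$ up to a set which is null for both $\Hd$ and $\om$. On $\Sigma$ we have $\alpha=\partial^+w$ and $\om=(\partial^+w+\partial^-w)\Hd$. For every $u\in X$ and $\Hd$-a.e.\ $x\in\Sigma$, the convergence \eqref{blow} holds locally uniformly and in $H^1_{\rm loc}$, with numbers $\partial^\pm u$ satisfying $|\partial^\pm u|\le\|f_u\|_\infty\partial^\pm w$.
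\end{proposition}

Proposition~\ref{prop:normal} does not say that $\Sigma$ is large, and $\Sigma$ may well be $\Hd$-null. Our main result shows that when $G$ is a measure, the normal derivative on $\Sigma$ controls all of $G$, including its singular part.

\begin{theorem}\label{thm1}
Suppose that $G$ is a measure. Then $\om\ll\Hd$ and
\begin{equation}\label{structure}
G=\big[(\partial^+w)^2-(\partial^-w)^2\big]\,n\,\Hd|_\Sigma+G^s,
\end{equation}
where $G^s$ is concentrated on the $\Hd$-null set $\{\alpha=\infty\}$. Moreover
\begin{equation}\label{tail}
c\,\|G^s\|\le\limsup_{t\to\infty}\,t^2\,\Hd\big(\{x\in\Sigma\ |\ \partial^+w(x)>t\}\big)\le C\,\|G^s\| .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm2}
The following conditions are equivalent.
\begin{itemize}
\item[(a)] $G$ is a measure and $\partial^-w\in L^2(\Sigma,\Hd)$.
\item[(b)] $\int M\om\,d\om<\infty$.
\item[(c)] For all $u,p\in X$, the functions $\partial^\pm u,\partial^\pm p$ belong to $L^2(\Sigma,\Hd)$, and for all $\theta\in C_c^\infty(\R^d,\R^d)$
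\[
\langle G_{u,p},\theta\rangle=\int_\Sigma(\partial^+u\,\partial^+p-\partial^-u\,\partial^-p)\,\theta\cdot n\,d\Hd .
\]
\end{itemize}
\end{theorem}

Without cracks the second half of (a) is automatic. Writing $\partial_nu:=-\partial^+u$, we obtain the analogue of De Giorgi's theorem.

\begin{corollary}\label{cor1}
If $\Om$ has no cracks, then $G$ is a measure if and only if Hadamard's formula
\[
\langle G_{u,p},\theta\rangle=\int_\Sigma\partial_nu\,\partial_np\;\theta\cdot n\,d\Hd
\]
holds, with an integrable density, for all $u,p\in X$.
\end{corollary}

\begin{remark}
The proofs use \eqref{cdc} for the compactness of blow-ups and for the comparison between $\Theta$ and $\om$. We do not know whether it can be removed. Nor do we know whether $G^s$ is always carried by a $(d-2)$-rectifiable set, as it is for a smooth crack.
\end{remark}

\section{Points of large slope}\label{sec:blow}

\subsection{Stopping balls}
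A pair $(x,r)$ with $x\in Z$ is called a \emph{$t$-ball} if $\Theta(x,r)=t$ and $\Theta(x,R)\le t$ for all $R\ge r$. The function $\Theta$ is continuous and $\Theta(x,r)\le\|w\|_\infty/r$. Thus every pair with $\Theta(x,r)\ge t$ can be enlarged to a $t$-ball with the same center, and $t$-balls have radius at most $\|w\|_\infty/t$. Define
\[
O_t:=\bigcup\{B(x,2r)\ |\ x\in Z,\ \Theta(x,r)\ge t\},\qquad m(t):=\om(O_t).
\]
By \eqref{upper} and \eqref{lower}, for $t$ large every $t$-ball satisfies
\begin{equation}\label{tball}
\om(B(x,2r))\ge ctr^{d-1},\qquad\om(B(x,R))\le CtR^{d-1}\quad\text{for all }R\ge r .
\end{equation}
Vitali's covering lemma provides $t$-balls $(x_i,r_i)$ such that the $B(x_i,3r_i)$ are disjoint and each ball in the definition of $O_t$ lies in some $B(x_i,15r_i)$. We call this a \emph{Vitali family} of level $t$. By \eqref{tball},
\begin{equation}\label{vitali}
c\,m(t)\le t\sum_ir_i^{d-1}\le C\,m(t).
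\end{equation}

\subsection{Blow-up limits}
For a constant $f\ge0$, let $\A(f)$ be the class of continuous functions $v\ge0$ in $H^1_{\rm loc}(\R^d)$ such that $v(0)=0$, $-\Delta v=f$ in $\{v>0\}$ and, for some $C_v\ge1$,
\begin{equation}\label{decayv}
\sup_{B(x,r)}v\le C_v(r/R)^\kappa\Big(\sup_{B(x,R)}v+fR^2\Big)\quad\text{whenever }v(x)=0\text{ and }r\le R .
\end{equation}
For $x\in Z$, the function $w(x+r\,\cdot)/(tr)$ belongs to $\A(r/t)$, with the constant of \eqref{decay}. The next two lemmas follow familiar lines, see \cite{CL,GS,TT}. Since we have no Lipschitz bound, we prove them in the Appendix.

\begin{lemma}\label{lem:compact}
Let $v_j\in\A(f_j)$ be locally uniformly bounded, with $f_j\to0$ and $C_{v_j}$ bounded. Then a subsequence converges locally uniformly and in $H^1_{\rm loc}$ to some $v\in\A(0)$.
\end{lemma}

\begin{lemma}\label{lem:liouville}
If $v\in\A(0)$ has at most linear growth and $\divv S(v,v)=0$ in $\R^d$, then $v(y)=a|y\cdot\nu|$ for some $a\ge0$ and some unit vector $\nu$.
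\end{lemma}

\subsection{Stability of flat cracks}
The following proposition is the core of the paper. It says that, inside a $t$-ball on which $G$ is small, the slope rarely doubles.

\begin{proposition}\label{prop:eps}
For every $\eta>0$ there is $\ep=\ep(\eta,d,c_0)\in(0,1/15)$ with the following property. Suppose that $G$ is a measure and that $(x,r)$ is a $t$-ball with
\begin{equation}\label{good}
r\le\ep t\qquad\text{and}\qquad|G|(B(x,r/\ep))\le\ep t^2r^{d-1}.
\end{equation}
Then the union of the balls $B(x',2r')\subset B(x,15r)$ with $x'\in Z$ and $\Theta(x',r')\ge2t$ has $\om$-measure at most $\eta tr^{d-1}$.
\end{proposition}

\begin{proof}
Suppose that for some $\eta$ the statement fails with $\ep=1/j$, for sets $\Om_j$ with the same constant $c_0$ and $t_j$-balls $(x_j,r_j)$. Replace the torsion function by $w(x_j+15r_j\,\cdot)/(15r_jt_j)$, and rescale $\Om,Z,\om,G,\Theta$ accordingly. We keep the same letters and omit the index $j$. Now $-\Delta w=f$ in $\Om$ with a constant $f\to0$, and Lemma~\ref{lem:basic} holds for $w$ with its additive terms $r$ and $R^2$ multiplied by $f$. Also $|G|(B_R)\to0$ for every $R$, and $\Theta(0,R)\le1$ for $R\ge1/15$, with equality at $R=1/15$. By Lemmas~\ref{lem:compact} and~\ref{lem:liouville}, we may assume after a rotation that $w\to|y_d|$ locally uniformly.

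Let $U$ be the union of the balls $B(x,2r)\subset B_1$ with $x\in Z$ and $\Theta(x,r)\ge2$. To reach a contradiction it suffices to prove, for every small $\sigma>0$, that
\begin{equation}\label{goal}
\limsup_{j\to\infty}\om(U)\le C\sigma .
\end{equation}
Fix $\sigma$ and put $\tau:=\sigma^2$. Below, $j$ is large and the constants do not depend on $\sigma$. The symbol $o(1)$ refers to $j\to\infty$ with $\sigma$ fixed, and is uniform in the points and radii involved.

\smallskip\noindent\emph{Step 1: a stopping time.}
Let $K:=Z\cap\overline B_{10}$ and $\gamma:=|G|(B_{30})^{1/2}+1/j$. Choose $\rho_0\in(0,1/j)$ so small that the balls with $r>\rho_0$ in the definition of $U$ cover $U$ up to $\om$-measure $1/j$. For $x\in K$, let $\rho(x)$ be the largest $r\in[\rho_0,10]$ such that $r=\rho_0$ or one of the following holds:
\[
\text{(H)}\ \ \Theta(x,r)\ge1+\sigma,\qquad\text{(L)}\ \ \Theta(x,r)\le\tfrac12,\qquad\text{(G)}\ \ |G|(\overline B(x,r))\ge\gamma r^{d-1}.
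\]
These conditions are closed in $(x,r)$, so $\rho$ is upper semicontinuous. Since $w\to|y_d|$, and since (G) forces $r^{d-1}\le\gamma$, we have $\sup\rho\to0$.

Call $(x,r)$ \emph{admissible} if $x\in K$ and $\rho(x)\le r\le10$. For such pairs $\frac12\le\Theta(x,r)\le1+\sigma$, and $\Theta(x,R)\le2$ for all $R\ge r$. By \eqref{upper} and \eqref{lower},
\begin{equation}\label{AD}
\om(B(x,2r))\ge cr^{d-1},\qquad\om(B(x,R))\le CR^{d-1}\quad\text{for }r\le R\le30 .
\end{equation}
For fixed $R>1$ we also have $r^{1-d}|G|(B(x,Rr))=o(1)$. This follows from the failure of (G) if $Rr\le10$, and from $|G|(B_{10+10R})\to0$ otherwise. Therefore Lemmas~\ref{lem:compact} and~\ref{lem:liouville} apply along any sequence of admissible pairs, and there are unit vectors $\nu(x,r)$ such that
\begin{equation}\label{flat}
r^{-1}w(x+ry)=\Theta(x,r)\,|y\cdot\nu(x,r)|+o(1)\quad\text{locally uniformly in }y .
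\end{equation}
Interior estimates then give, for each fixed $L$,
\begin{equation}\label{flatgrad}
\nabla w(y)=\pm\Theta(x,r)\nu(x,r)+o(1)\quad\text{if }|y-x|\le Lr\text{ and }w(y)\ge r/L,
\end{equation}
where the sign is that of $(y-x)\cdot\nu(x,r)$.

We regularize $\rho$ by setting
\[
\ell(y):=\max\Big\{\rho_0,\ \max_{x\in K}\big(\rho(x)-\tfrac1{100}|x-y|\big)\Big\}.
\]
This function is $\frac1{100}$-Lipschitz, $\ell\ge\rho$ on $K$, and $\sup\ell\to0$. Call $z\in K$ a \emph{peak} if $\ell(z)=\rho(z)>\rho_0$. If $\rho(x)>\rho_0$, a maximizer $z$ in the definition of $\ell(x)$ is a peak, because $\ell(z)\le\ell(x)+\frac1{100}|x-z|=\rho(z)$. Moreover $B(x,2\rho(x))\subset B(z,100\rho(z))$. A ball in the definition of $U$ with $r>\rho_0$ satisfies (H), so that $r\le\rho(x)$. By Vitali's lemma and \eqref{AD}, there are finitely many peaks $z_k\in B_{3/2}$, $k\ge1$, with radii $\rho_k:=\rho(z_k)$, such that the balls $B(z_k,100\rho_k)$ are disjoint and
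\begin{equation}\label{cover}
\om(U)\le C\sum_k\rho_k^{d-1}+1/j .
\end{equation}
Each $(z_k,\rho_k)$ satisfies (H), (L) or (G). The terms of type (G) add up to at most $|G|(B_2)/\gamma\le\gamma=o(1)$.

\smallskip\noindent\emph{Step 2: separating the two sides.}
Choose a maximal family of points $a_i\in K$ such that the balls $B(a_i,\ell_i/3)$ are disjoint, where $\ell_i:=\ell(a_i)$. The family is finite and the balls $B(a_i,\ell_i)$ cover $K$. The balls $B(a_i,5\ell_i)$ have bounded overlap, and $\ell$ is comparable to $\ell_i$ on each of them. Let $Q$ be their union. Then $w\le C\ell$ on $Q$, and \eqref{AD} gives
\begin{equation}\label{pack}
\int_Q\ell^{-1}\le C\sum_i\ell_i^{d-1}\le C\om(B_{11})\le C .
\end{equation}
Let $\chi_i$ be a smooth cutoff equal to $1$ on $B(a_i,4\ell_i)$ and supported in $B(a_i,5\ell_i)$, and put $\psi:=\tau\sum_i\ell_i\chi_i$. We have
\begin{equation}\label{psi}
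\ell^{-1}\psi+|\nabla\psi|+\ell|\Delta\psi|\le C\tau\one_Q,\qquad\psi\ge\tau\ell/2\ \text{ on }\{\dist(\cdot,K)\le2\ell\}.
\end{equation}
Define $W:=\{w>\psi\}\cap B_4$ and $v:=(w-\psi)_+$. Note that $\overline W\subset\Om$.

To $y\in\overline W$ we associate an admissible pair $(x,r)$, where $x$ is a nearest point of $Z$ and $r:=\max\{|y-x|,\ell(x)\}$. Then $w(y)\ge c\tau r$. Indeed, if $|y-x|\le\ell(x)$ this follows from \eqref{psi}. Otherwise $B(y,r)\subset\Om$, and it follows from \eqref{flat} and Harnack's inequality. Hence \eqref{flatgrad} applies to $y$ and its pair, and
\begin{equation}\label{gradW}
\tfrac13\le|\nabla w|\le1+2\sigma\quad\text{on }\overline W .
\end{equation}

Next we orient the normals. Fix $L$, and let $(x,r)$, $(x',r')$ be admissible with $|x-x'|\le Lr$ and $r/L\le r'\le Lr$. Applying \eqref{flatgrad} to both pairs at the point $x+r\nu(x,r)$, we find
\begin{equation}\label{neigh}
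\nu(x',r')=\pm\nu(x,r)+o(1).
\end{equation}
For each $x$ we choose $\nu(x,10)=e_d+o(1)$. Descending through dyadic scales, we then choose the signs so that \eqref{neigh} holds with the plus sign when $x'=x$. With this choice the plus sign holds in all cases. Indeed, for $\max\{r,r'\}\le s\le10$ the product $\nu(x,s)\cdot\nu(x',s)$ equals $\pm1+o(1)$. It is positive at $s=10$, and it changes by $o(1)$ when $s$ changes by a factor of at most $2$.

Consequently, the sign in \eqref{flatgrad} for a point $y\in W$ and its pair does not depend on the choice of the nearest point, and is locally constant in $y$. It splits $W$ into disjoint open sets $W^+$ and $W^-$. The functions $v^\pm:=v\one_{W^\pm}$ are Lipschitz in $B_4$, with $|\nabla v^\pm|\le C$.

Let $\rho_k\le r\le1$. On $B(z_k,r)$ we have $\ell\le2r$, hence $\psi\le C\tau r$. By \eqref{flat}, \eqref{flatgrad} and \eqref{neigh} with $L=C/\tau$, the points of $B(z_k,r)$ with $\pm(y-z_k)\cdot\nu(z_k,r)>C\tau r$ lie in $W^\pm$, and $|\nabla v|=\Theta(z_k,r)+O(\tau)$ at these points. The integral of $|y-z_k|^{2-d}$ over the remaining slab is $O(\tau r^2)$. Thus, with a dimensional constant $c_d>0$,
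\begin{equation}\label{Ipm}
I_\pm(r):=\int_{B(z_k,r)}\frac{|\nabla v^\pm|^2}{|y-z_k|^{d-2}}\,dy=c_dr^2\big(\Theta(z_k,r)^2+O(\tau)\big).
\end{equation}

\smallskip\noindent\emph{Step 3: peaks of type \textup{(H)}.}
We run the argument of \cite{ACF} with an error term. By \eqref{psi},
\[
\tfrac12\Delta(v^\pm)^2=|\nabla v^\pm|^2-v^\pm(f+\Delta\psi)\ge|\nabla v^\pm|^2-g,\qquad g:=fw+C\tau\one_Q .
\]
Put $\mathcal E(r):=\int_{B(z_k,r)}g\,|y-z_k|^{2-d}dy$. As $v^\pm$ vanishes near $z_k$, Green's formula gives, for a.e.\ $r\in(\rho_k,1)$,
\[
I_\pm(r)-\mathcal E(r)\le r^{2-d}\int_{\partial B(z_k,r)}\Big(v^\pm\partial_rv^\pm+\frac{d-2}{2r}(v^\pm)^2\Big)\le\frac{r}{2\beta_\pm}I_\pm'(r).
\]
Here $\beta_\pm>0$ is defined by requiring $\beta_\pm(\beta_\pm+d-2)r^{-2}$ to be the first Dirichlet eigenvalue of $W^\pm\cap\partial B(z_k,r)$. The last step uses this eigenvalue and $2\beta v\,\partial_rv/r\le(\partial_rv)^2+\beta^2v^2/r^2$. For disjoint open subsets of a sphere, the Friedland--Hayman inequality \cite{FH,ACF} states that $\beta_++\beta_-\ge2$. Since $I_\pm\ge cr^2$ and $I_\pm'\ge0$, we have $rI_\pm'/I_\pm\ge2\beta_\pm(1-C\mathcal E/r^2)_+$, and so
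\[
\frac{d}{dr}\log\frac{I_+(r)I_-(r)}{r^4}\ge-C\frac{\mathcal E(r)}{r^3}.
\]
We integrate from $\rho_k$ to $1$, and use \eqref{Ipm}, $\Theta(z_k,1)=1+o(1)$, and $w\le2r$ on $B(z_k,r)$. For a peak of type (H) this yields
\[
4\log(1+\sigma)\le C\tau+C\tau P_k+o(1),\qquad P_k:=\int_{Q\setminus B(z_k,\rho_k)}\frac{dy}{|y-z_k|^d}.
\]
As $\tau=\sigma^2$ and $\sigma$ is small, we get $P_k\ge c/\sigma$.

On the other hand, the Marcinkiewicz integrals $P_k$ are bounded on average. If $y\in Q\setminus B(z_k,\rho_k)$ and $z\in B(z_k,2\rho_k)$, then $|y-z|+\ell(y)\le5|y-z_k|$. For $y\in Q$, \eqref{AD} gives $\om(B(y,s))\le Cs^{d-1}$ when $\ell(y)\le s\le20$. Using \eqref{AD} again and then \eqref{pack},
\[
\sum_k\rho_k^{d-1}P_k\le C\int_Q\int_{B_2}\frac{d\om(z)}{(|y-z|+\ell(y))^d}\,dy\le C\int_Q\ell^{-1}\le C .
\]
Therefore the terms of type (H) in \eqref{cover} add up to at most $C\sigma$.

\smallskip\noindent\emph{Step 4: peaks of type \textup{(L)}.}
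The function $h:=1+2\sigma-|\nabla w|$ is superharmonic in $\Om$. By \eqref{gradW} it is smooth near $\overline W$, and $0\le h\le2$ on $\overline W$. By Kato's inequality, $\Delta v=\mu-(f+\Delta\psi)\one_W$ in $B_4$, where $\mu$ is a positive measure on $\partial W$. Let $\phi\in C_c^\infty(B_4)$ satisfy $0\le\phi\le1$ and $\phi=1$ on $B_2$. From $\int h\,\Delta(\phi v)=\int\phi v\,\Delta h\le0$ we obtain
\[
\int_{B_2}h\,d\mu\le\int_Wh\big(f+|\Delta\psi|+2|\nabla\phi||\nabla v|+v|\Delta\phi|\big)\le C\tau+C\int_Wh\le C\sigma+o(1).
\]
Here we used \eqref{pack}, \eqref{psi}, and the convergence $h\to2\sigma$ away from $\{y_d=0\}$.

Let $z_k$ be of type (L), so that $\Theta(z_k,\rho_k)=\frac12$. On $\overline W\cap B(z_k,\rho_k)$ we have $w\ge\psi\ge c\tau\rho_k$, hence $h\ge\frac13$ there by \eqref{flatgrad}. On $B(z_k,\rho_k)$, the function $v$ differs from $\frac12|(y-z_k)\cdot\nu(z_k,\rho_k)|$ by at most $C\tau\rho_k$, and $|\Delta\psi|\le C\tau/\rho_k$. Testing $\Delta v$ against a cutoff function gives $\mu(B(z_k,\rho_k))\ge c\rho_k^{d-1}$. So the terms of type (L) in \eqref{cover} add up to at most $C\sigma+o(1)$. This proves \eqref{goal}.
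\end{proof}

\section{Estimates for the maximal slope}\label{sec:max}

\subsection{A weak-type estimate}
When $G$ is a measure we write $G=G^a+G^s$, where $|G^a|\ll\Hd$ and $G^s$ is concentrated on an $\Hd$-null set.

\begin{proposition}\label{prop:weak}
If $G$ is a measure, then $\limsup_{t\to\infty}t\,m(t)\le C\|G^s\|$. In particular, the set $\{\alpha=\infty\}$ is null for $\om$ and for $\Hd$.
\end{proposition}

\begin{proof}
Let $t$ be large and let $(x_i,r_i)$ be a Vitali family of level $t$. Each ball in the definition of $O_{2t}$ lies in some $B(x_i,15r_i)$. By Proposition~\ref{prop:eps} and \eqref{vitali}, the indices satisfying \eqref{good} contribute at most $C\eta\,m(t)$ to $m(2t)$. We fix $\eta$ with $C\eta\le\frac14$. This fixes $\ep$ in terms of $d$ and $c_0$.

For the other indices $|G|(B(x_i,r_i/\ep))>\ep t^2r_i^{d-1}$. Among these balls $B(x_i,r_i/\ep)$ choose a disjoint subfamily, indexed by $I$, whose $5$-dilates cover them all, and call its union $V_t$. By \eqref{tball}, the remaining contribution to $m(2t)$ is at most
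\[
\sum_{i\in I}\om(B(x_i,5r_i/\ep))\le Ct\sum_{i\in I}r_i^{d-1}\le Ct^{-1}|G|(V_t).
\]
The $(d-1)$-dimensional Hausdorff content of $V_t$ is at most $C\|G\|/t^2$. By the Borel--Cantelli lemma, the finite measure $|G^a|$ is uniformly small on sets of small content, so $|G^a|(V_t)\to0$. Altogether,
\[
2t\,m(2t)\le\tfrac12\,t\,m(t)+C\|G^s\|+o(1)\quad\text{as }t\to\infty .
\]
Since $t\,m(t)$ is locally bounded, iteration shows that it is bounded and gives the stated estimate. Finally $\{\alpha=\infty\}\subset O_t$ for all $t$, and by \eqref{vitali} the content of $O_t$ is at most $Cm(t)/t$.
\end{proof}

\subsection{A reverse estimate}
We now bound the slopes at all scales in terms of the infinitesimal slope $\alpha$. The first step compares $m(t)$ with the integrals of superharmonic functions.

\begin{lemma}\label{lem:hit}
There is $\ep_0=\ep_0(d,c_0)>0$ such that the following holds for $t$ large. If $h\ge0$ is superharmonic in $\Om$ and $h\ge1$ on $\Om\cap\{|\nabla w|>\ep_0t\}$, then $m(t)\le C\int_\Om h$.
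\end{lemma}

\begin{proof}
For every $\eta>0$ there is $\ep_0\in(0,\eta)$, depending only on $\eta,d,c_0$, such that each $t$-ball with $r\le\ep_0t$ satisfies
\begin{equation}\label{smallgrad}
\int_{B(x,3r)\cap\{|\nabla w|\le\ep_0t\}}w\le\eta\,tr^{d+1}.
\end{equation}
Otherwise, rescaling and Lemma~\ref{lem:compact} would give $v\in\A(0)$ whose gradient vanishes on a subset of $\{v>0\}$ of positive measure. Then $v$ would be constant on a component of $\{v>0\}$, which is impossible for a continuous function with $v(0)=0$.

Replacing $h$ by $\min\{h,1\}$, we may assume $h\le1$. Take finitely many members of a Vitali family of level $t$, and let $b:=t\sum r_i^{d-1}$ over these members. Let $\chi=\sum\chi_i$, where $\chi_i$ is a smooth cutoff equal to $1$ on $B(x_i,2r_i)$ and supported in $B(x_i,3r_i)$. The function $z:=(1-\chi)w\in H^1_0(\Om)$ is nonnegative, and in $\Om$
\[
-\Delta z=1-\chi+g,\qquad g:=2\nabla\chi\cdot\nabla w+w\Delta\chi .
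\]
The superharmonic function $h_k:=\min\{h,kw\}$ is dominated by a Green potential, so it is the Green potential of a positive measure $\mu_k$. Hence $\int_\Om h_k(-\Delta z)=\int z\,d\mu_k\ge0$. Letting $k\to\infty$ we get $-\int_\Om hg\le\int_\Om h$. On the other hand $\int g=\int\nabla\chi\cdot\nabla w=\int_\Om\chi-\int\chi\,d\om$. With \eqref{tball} and \eqref{smallgrad} this gives
\[
cb\le\int\chi\,d\om\le\int_\Om\chi+\int_\Om h+\int_\Om(1-h)|g|\le\int_\Om h+C\eta b,
\]
since $r_i\le\ep_0t$ for $t$ large. We fix $\eta$ small, exhaust the family and use \eqref{vitali}.
\end{proof}

\begin{proposition}\label{prop:rev}
Let $q:=(d-1)/d$. If $t\,m(t)$ is bounded, then for $t$ large
\[
m(t)\le Ct^{-q}\int_{\{\alpha>ct\}}\alpha^q\,d\om .
\]
\end{proposition}

\begin{proof}
For $s>0$, define $O^s_\lambda$ like $O_\lambda$, but using only radii $r\le s$. We first show that for $\lambda$ large, independently of $s$, there is a superharmonic function $h^s_\lambda\ge0$ in $\Om$ with
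\begin{equation}\label{barrier}
h^s_\lambda\ge1\ \text{ on }\Om\cap O^s_\lambda,\qquad\int_\Om h^s_\lambda\le C\om\big(O^{\sqrt s}_\lambda\big).
\end{equation}
Given $x\in Z$ and $r\le s$ with $\Theta(x,r)\ge\lambda$, let $R$ maximize $\Theta(x,R)/R$ over $[r,\infty)$. Then $\Theta(x,R)\ge\lambda R/r\ge\lambda$. For $\lambda\ge\|w\|_\infty$ this forces $R\le\min\{1,\sqrt s\}$. Also $\Theta(x,LR)\le L\Theta(x,R)$ for $L\ge1$, so \eqref{lower} gives $\om(B(x,2R))\ge cR^{d-1}\Theta(x,R)$ for $\lambda$ large. Choose such pairs $(x_i,R_i)$ with the $B(x_i,2R_i)$ disjoint and the $B(x_i,10R_i)$ covering $O^s_\lambda$. Let $\chi_i$ be a smooth cutoff equal to $1$ on $B(x_i,10R_i)$ and supported in $B(x_i,20R_i)$. Let $u_i\in X$ solve $-\Delta u_i=|\Delta\chi_i|$. Then $\chi_i+u_i$ is superharmonic in $\Om$, and
\[
\int_\Om(\chi_i+u_i)=\int_\Om\chi_i+\int w|\Delta\chi_i|\le CR_i^{d-1}\Theta(x_i,R_i)\le C\om(B(x_i,2R_i)).
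\]
The sum of these functions satisfies \eqref{barrier}.

Fix $y_0\in\Om$. The field $F(y):=\nabla w(y)+(y-y_0)/d$ is the gradient of a harmonic function in $\Om$. By the theorem of Stein and Weiss \cite{SW}, $|F|^q$ is subharmonic, because $q\ge(d-2)/(d-1)$. Put $b:=\ep_0t/4$ and
\[
\Phi:=\big((|F|/b)^q-1\big)_+ .
\]
This function is subharmonic in $\Om$. As $F-\nabla w$ is bounded, for $t$ large we have $\Phi\ge2^q-1$ on $\{|\nabla w|>\ep_0t\}$, and $|\nabla w|\ge|F|/2$ on $\{\Phi>0\}$. By \eqref{grad}, a point with $\delta(y)\le s/2$ and $|F(y)|\ge2^kb$, $k\ge0$, belongs to $O^s_{\lambda_k}$, where $\lambda_k:=c2^kb$. Therefore
\[
\Phi\le h:=2\sum_{k\ge0}2^{kq}h^s_{\lambda_k}\quad\text{on }\Om\cap\{\delta\le s/2\}.
\]
Since $q<1$ and $\lambda\,m(\lambda)$ is bounded, the series $\sum_k2^{kq}m(\lambda_k)$ converges. Hence $h$ is integrable and superharmonic, and $\Phi\le h$ in all of $\Om$ by the maximum principle. Lemma~\ref{lem:hit} and \eqref{barrier} now give
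\[
m(t)\le C\sum_{k\ge0}2^{kq}\,\om\big(O^{\sqrt s}_{\lambda_k}\big).
\]
A point of $Z$ which lies in $O^s_\lambda$ for all $s$ has $\alpha\ge\lambda/3$. Letting $s\to0$, dominated convergence yields $m(t)\le C\sum_k2^{kq}\om(\{\alpha\ge\lambda_k/3\})$, and the result follows.
\end{proof}

\section{Boundary expressions}\label{sec:bdry}

\subsection{Normal derivatives}
We use two published results. The first is \cite[Theorem 1.1]{AHM}. Let $E$ be a subset of the boundary of a connected open set, with $\Hd(E)<\infty$, on which harmonic measure is absolutely continuous with respect to $\Hd$. Then $E$ is covered by countably many Lipschitz graphs, up to a set of zero harmonic measure. The second is the existence of principal values \cite[Chapter 20]{M}. For a finite signed measure $\mu$, the limit
\begin{equation}\label{pv}
\lim_{r\to0}\int_{|y-x|>r}\frac{x-y}{|x-y|^d}\,d\mu(y)
\end{equation}
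exists at $\Hd$-a.e.\ point $x$ of any Lipschitz graph.

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
Let $E:=\{0<\alpha<\infty\}$. Clearly $\Sigma\subset E$ and $\alpha=\partial^+w$ on $\Sigma$. On $E$ the upper density of $\om$ is positive and finite. By \cite[Theorem 6.9]{M}, $\Hd|_E$ is $\sigma$-finite and has the same null sets as $\om|_E$. By \eqref{omu} and Harnack's inequality, $\om$ is a countable sum of measures, each equivalent to the harmonic measure of a component of $\Om$. Thus \cite{AHM} shows that $E$ is countably rectifiable.

Let $u\in X$. At $\Hd$-a.e.\ $x\in E$, the set $E$ has a normal $n$, and the measures $r^{1-d}(\Delta u)(x+r\,\cdot)$ converge weakly to $a_u\Hd|_{n^\perp}$. Here $a_u$ is the density of $\om_u|_E$ with respect to $\Hd$ at $x$, and $a_w>0$. We may also assume that \eqref{pv} exists for $\mu=\Delta u$. Let $\phi_r$ be a radial mollifier. The function $u$ is the Newtonian potential of $\Delta u$. By Newton's theorem, $\nabla(u*\phi_r)(x)$ is therefore a constant times an average of the truncated integrals in \eqref{pv}. So it converges to a vector $b_u$ as $r\to0$.

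Since $|u|\le\|f_u\|_\infty w$ and $\alpha(x)<\infty$, the functions $u(x+ry)/r$ are bounded by a fixed multiple of $|y|$. They are locally equicontinuous, as in the proof of Lemma~\ref{lem:compact}. By Liouville's theorem, any limit has the form $\frac12a_u|y\cdot n|+b\cdot y$, and mollifying at the origin shows that $b=b_u$. Hence the limit is unique.

For $u=w$ the limit is nonnegative, so $b_w$ is parallel to $n$. Choosing the sign of $n$, we obtain $x\in\Sigma$ and $\partial^+w+\partial^-w=a_w$. For general $u$, the bound $|u|\le\|f_u\|_\infty w$ gives \eqref{blow} and the estimates for $\partial^\pm u$. The limit $u_0$ vanishes on $n^\perp$, so it satisfies $\Delta u_0^2=2|\nabla u_0|^2$. Together with \eqref{outer}, this shows that the local Dirichlet energies converge, which gives convergence in $H^1_{\rm loc}$.
\end{proof}

\subsection{The part of finite slope}
Let $\Gamma:=G_{u,p}$, where $|f_u|,|f_p|\le1$. If $x\in Z$ and $\theta$ is supported in $B(x,r)$ with $|\theta|+r|D\theta|\le1$, then \eqref{upper} gives
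\begin{equation}\label{test}
|\langle\Gamma,\theta\rangle|\le Cr^{d-1}(\Theta(x,2r)+r)^2 .
\end{equation}
Suppose that $\Gamma$ is a measure. For $|\Gamma|$-a.e.\ $x$ there is a unit vector $e$ such that $\Gamma(B(x,r))\cdot e\ge\frac12|\Gamma|(B(x,r))$ for all small $r$. Applying \eqref{test} to $e$ times a radially decreasing cutoff, we get for all small $r$
\begin{equation}\label{polar}
|\Gamma|(B(x,r))\le Cr^{d-1}(\Theta(x,4r)+r)^2 .
\end{equation}
Let $A_k$ be the closed set of $x\in\po$ where \eqref{polar} holds for all $r\le1/k$. These sets increase, and their union carries $|\Gamma|$.

\begin{lemma}\label{lem:ident}
If $G_{u,p}$ is a measure, then its restriction to $\{\alpha<\infty\}$ is $(\partial^+u\,\partial^+p-\partial^-u\,\partial^-p)\,n\,\Hd|_\Sigma$.
\end{lemma}

\begin{proof}
We first show that $|\Gamma|(\{\alpha=0\})=0$. Fix $\eta>0$, and let $A_k'$ be the set of $x\in A_k$ with $\Theta(x,4r)+r\le\eta$ for all $r\le1/k$. Take $r=1/k$ and a maximal $r$-separated subset $\{x_i\}$ of $A_k'$. The balls $B(x_i,32lr)$ have overlap at most $Cl^d$. Hence \eqref{polar} and \eqref{series} give
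\[
|\Gamma|(A_k')\le C\eta\sum_ir^{d-1}(\Theta(x_i,4r)+r)\le C\eta\Big(\sum_{l\ge1}2^{-l}l^d\|\om\|+\sum_ir^d\Big)\le C_\Om\,\eta .
\]
The claim follows by letting $k\to\infty$ and then $\eta\to0$.

By \eqref{polar}, $|\Gamma|$ has finite upper $(d-1)$-density at $|\Gamma|$-a.e.\ point of $\{\alpha<\infty\}$, so it is absolutely continuous with respect to $\Hd$ there. By Proposition~\ref{prop:normal}, the restriction of $\Gamma$ to $\{\alpha<\infty\}$ has the form $g\,\Hd|_\Sigma$. At $\Hd$-a.e.\ $x\in\Sigma$, the measures $r^{1-d}\Gamma(x+r\,\cdot)$ converge to $g(x)\Hd|_{n^\perp}$. By \eqref{Gup} and the $H^1_{\rm loc}$ convergence in \eqref{blow}, they also converge to $-\divv S(u_0,p_0)$, where $u_0,p_0$ are the limits in \eqref{blow}. The tensor $S(u_0,p_0)$ equals $\partial^\pm u\,\partial^\pm p\,(2n\otimes n-I_d)$ on $\{\pm y\cdot n<0\}$. Therefore $g=(\partial^+u\,\partial^+p-\partial^-u\,\partial^-p)\,n$.
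\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm1}]
By Proposition~\ref{prop:weak}, the set $\{\alpha=\infty\}$ is null for $\om$ and $\Hd$. So $\om$ has finite upper density $\om$-a.e., and $\om\ll\Hd$. Lemma~\ref{lem:ident} gives \eqref{structure}, where $G^s$ is the restriction of $G$ to $\{\alpha=\infty\}$. This is also the singular part used in Proposition~\ref{prop:weak}.

Call $\Lambda$ the upper limit in \eqref{tail}. On $\Sigma$ we have $\alpha\Hd\le\om\le2\alpha\Hd$. Since $\{\alpha>t\}\subset O_t$, Proposition~\ref{prop:weak} yields
\[
\Lambda\le\limsup_{t\to\infty}t\,m(t)\le C\|G^s\| .
\]

Conversely, every point of $A_k\cap\{\alpha=\infty\}$ is the center of a $t$-ball. Choose such balls with the $B(x_i,2r_i)$ disjoint and the $B(x_i,10r_i)$ covering this set. For $t$ large depending on $k$, \eqref{polar} and \eqref{tball} give
\[
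|G^s|(A_k)\le Ct^2\sum_ir_i^{d-1}\le Ct\,m(t).
\]
By Proposition~\ref{prop:rev}, and since $1+q<2$,
\[
t\,m(t)\le Ct^{1-q}\int_{\Sigma\cap\{\alpha>ct\}}\alpha^{1+q}\,d\Hd\le C\Lambda+o(1)\quad\text{as }t\to\infty .
\]
Letting $t\to\infty$ and then $k\to\infty$, we obtain $\|G^s\|\le C\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Taking $u=p=w$ shows that (c) implies (a).

Assume (a). The density in \eqref{structure} is integrable, so $\partial^+w\in L^2(\Sigma,\Hd)$. As $\om(\{\alpha=\infty\})=0$, this gives $\int\alpha\,d\om<\infty$. We integrate the estimate of Proposition~\ref{prop:rev} over $t\ge t_0$, with $t_0$ large. Since $q<1$,
\[
\int_{t_0}^\infty m(t)\,dt\le C\int\alpha^q\int_0^{\alpha/c}t^{-q}\,dt\,d\om\le C\int\alpha\,d\om<\infty .
\]
The function $\Theta^*:=\sup_r\Theta(\cdot,r)$ satisfies $\{\Theta^*>t\}\subset O_t$, so $\Theta^*\in L^1(\om)$. By \eqref{upper} we have $M\om\le C_\Om(1+\Theta^*)$, and (b) follows.

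Assume (b). Since $\alpha\le CM\om$, we have $\int_\Sigma(\partial^+w)^2d\Hd\le\int\alpha\,d\om<\infty$. Hence $\partial^\pm u\in L^2(\Sigma,\Hd)$ for all $u\in X$. Let $\Gamma=G_{u,p}$ with $|f_u|,|f_p|\le1$, and let $\phi_r$ be a mollifier supported in $B_r$. The function $\Gamma*\phi_r$ vanishes at distance more than $r$ from $\po$. At the other points, \eqref{test}, \eqref{series} and the Cauchy--Schwarz inequality give
\[
|\Gamma*\phi_r(y)|\le Cr+Cr^{1-2d}\sum_{k\ge1}2^{-k}\om(B(y,33kr))^2 .
\]
Introduce the finite measure $\mu:=(M\om)\,\om$. As $B(y,s)\subset B(z,2s)$ for $z\in B(y,s)$, we have $\om(B(y,s))^2\le(2s)^{d-1}\mu(B(y,s))$. Consequently
\[
|\Gamma*\phi_r(y)|\le Cr+C\sum_{k\ge1}2^{-k}k^{2d-1}\,\frac{\mu(B(y,33kr))}{|B_{33kr}|}.
\]
Integrating against $|\theta|$ and letting $r\to0$, we find $|\langle\Gamma,\theta\rangle|\le C\int|\theta|\,d\mu$. So $\Gamma$ is a measure and $|\Gamma|\ll\om$. By (b) it gives no mass to $\{\alpha=\infty\}$, and Lemma~\ref{lem:ident} proves (c).
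\end{proof}

\section{Examples and comparison with other results}\label{sec:comp}

\subsection{Examples}

\begin{example}
Corollary~\ref{cor1} applies to every bounded open set with $|Z\cap B(x,r)|\ge cr^d$ for all $x\in Z$ and $r>0$. It also applies to every planar Jordan domain. Indeed, suppose that $\partial^-w(x)>0$. Then a short normal segment through $x$ lies in $\Om\cup\{x\}$, and $\po$ accumulates at $x$ from both sides of this segment. Closing the segment by an arc in $\Om$ would disconnect $\po\setminus\{x\}$, which is impossible for a Jordan curve.
\end{example}

\begin{example}
Suppose that $\po$ meets every Lipschitz graph in an $\Hd$-null set, as for the von Koch snowflake. Then $G$ is not a measure. Otherwise \eqref{structure} and \eqref{tail} would give $G=0$, whereas $\langle G,\theta\rangle=(d+2)\int w>0$ when $\theta(x)=x$ near $\overline\Om$. So on such a boundary the shape derivative is not an integral against any measure, fractal or otherwise. Here $\partial^\pm w\in L^2(\Sigma,\Hd)$ trivially, so square integrability of the normal derivative does not by itself imply Hadamard's formula.
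\end{example}

\begin{example}
Let $\Om$ be the unit disc slit along $(-1,0]\times\{0\}$. In polar coordinates $w\sim ar^{1/2}\cos(\varphi/2)$ at the tip, with $a>0$. Integrating $S(w,w)$ over small circles gives $G^s=-\frac\pi2a^2e_1\delta_0$, while the upper limit in \eqref{tail} equals $a^2/4$. Thus \eqref{tail} extends to rough cracks, up to constants, the classical relation between the energy release rate and the intensity factor. For the cardioid the normal derivative has the same order $r^{-1/2}$ at the inward cusp, but there is no crack. By Corollary~\ref{cor1}, its shape gradient is not a measure.
\end{example}

\subsection{Comparison with earlier structure theorems}
On a Lipschitz domain, Lamboley and Pierre \cite[Proposition 3.7]{LP} deduce that $G$ is a measure from the monotonicity of the energy under inclusion. Corollary~\ref{cor1} shows that this soft information already contains Hadamard's formula, with no further use of a graph structure or of finite perimeter.

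Kriventsov and Weiss \cite{KW} study Lipschitz functions, harmonic where positive, for which $\divv S(v,v)$ is the gradient of a characteristic function. In that case they prove more than we do about the boundary, namely that all of it is rectifiable and has locally finite measure. A Lipschitz bound for planar critical points is obtained in \cite{DHN}. In our setting a Lipschitz bound on $w$ makes $M\om$ bounded, so that (b) holds at once. The content of Theorems~\ref{thm1} and~\ref{thm2} lies in the case of an arbitrary measure $G$ and an unbounded gradient.

Finally, in the plane the tensor $S(v,v)$ of a harmonic function is its Hopf differential. From this viewpoint Corollary~\ref{cor1} is a statement of F.~and M.~Riesz type, and \eqref{tail} resembles the formulas which recover the singular part of a measure from the tail of its Cauchy integral, see \cite{P}. The proofs above use no complex structure.

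\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:basic}}
In $\Om\cap B(x,R)$, the function $w$ exceeds the harmonic function with the same boundary values by at most $R^2/(2d)$. Under \eqref{cdc}, the boundary H\"older estimate for harmonic functions \cite[Chapter 6]{HKM} therefore gives $\sup_{B(x,r)}w\le C(r/R)^{\kappa'}\sup_{B(x,R)}w+R^2$ for some $\kappa'\in(0,1)$. Iteration yields \eqref{decay} with $\kappa=\kappa'/2$.

The first estimate in \eqref{upper} is Caccioppoli's inequality together with $|u|\le w$. The second follows by testing $\om=\Delta w+\one_\Om$ against a cutoff. Estimate \eqref{grad} is the interior gradient bound in $B(y,\delta(y))$, combined with $w(y)\ge\delta(y)^2/(2d)$.

Let $\bar w(s)$ be the mean of $w$ on $\partial B(x,s)$, so that $\bar w'(s)\le Cs^{1-d}\om(B(x,s))$. The function $w+|\cdot-x|^2/(2d)$ is nonnegative and subharmonic. Thus, for $0<\lambda<1$,
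\[
\sup_{B(x,r)}w\le C\bar w(2r)+Cr^2\le C\bar w(\lambda r)+C_\lambda r^{2-d}\om(B(x,2r))+Cr^2 .
\]
By \eqref{decay}, $\bar w(\lambda r)\le C\lambda^\kappa(r\Theta(x,4r)+r^2)$. Taking $\lambda$ small proves \eqref{lower}.

Let $y$ maximize $w$ on $\overline B(x,4r)$, and let $x'$ be a nearest point of $Z$ to $y$. Then $|x'-x|\le8r$ and $\Theta(x,4r)\le C(\Theta(x',r)+r)$. This is clear if $\delta(y)\le r$, and follows from Harnack's inequality in $B(y,\delta(y))$ otherwise. With $\eta$ small, \eqref{lower} becomes
\[
\Theta(x,r)\le\tfrac12\Theta(x',r)+C\big(r^{1-d}\om(B(x,2r))+r\big).
\]
Since $\Theta(\cdot,r)$ is bounded, iterating this inequality gives \eqref{series}.\qed

\subsection{Proof of Lemma~\ref{lem:compact}}
Let $y,y'$ lie in a fixed ball, with $s:=|y-y'|$ small. If $y$ is within $\sqrt s$ of a zero of $v_j$, then $v_j(y)$ and $v_j(y')$ are $O(s^{\kappa/2})$ by \eqref{decayv}. Otherwise, interior estimates give $|v_j(y)-v_j(y')|=O(\sqrt s)$. So a subsequence converges locally uniformly to a function $v$, which is harmonic in $\{v>0\}$.

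Testing the equation with $(v_j-\lambda)_+\phi$ and letting $\lambda\to0$ shows that $v_j$ satisfies \eqref{outer} with right-hand side $f_j$. Hence $v_j$ is bounded in $H^1_{\rm loc}$. Then $v\in H^1_{\rm loc}$ satisfies the same identity with right-hand side $0$, so the local energies converge and $v_j\to v$ in $H^1_{\rm loc}$.

It remains to check \eqref{decayv} at a zero $x$ of $v$. Along a subsequence, zeros of $v_j$ nearest to $x$ converge to a point $x'$, and \eqref{decayv} passes to the limit at $x'$. In $B(x,|x-x'|)$ the function $v$ is nonnegative and harmonic, so it vanishes there. We may thus assume $|x-x'|\le r\le R/4$. Then $B(x,r)\subset B(x',2r)$ and $B(x',R/2)\subset B(x,R)$, which gives \eqref{decayv} with a larger constant.\qed

\subsection{Proof of Lemma~\ref{lem:liouville}}
Call $v\in\A(0)$ \emph{stationary} if $v\not\equiv0$ and $\divv S(v,v)=0$. Together with $\Delta v^2=2|\nabla v|^2$, this identity gives Almgren's monotonicity formula, by the computation in \cite{CL,GS,TT}. Namely, the frequency
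\[
N(x,r):=r\int_{B(x,r)}|\nabla v|^2\Big/\int_{\partial B(x,r)}v^2
\]
is well defined and nondecreasing in $r$. The mean $H$ of $v^2$ on $\partial B(x,r)$ satisfies $r\,\partial_r\log H=2N$. Finally, $N(x,\cdot)\equiv\lambda$ if and only if $v$ is homogeneous of degree $\lambda$ about $x$.

Two consequences follow. First, if $v=O(|y|^\lambda)$ at infinity, then $N\le\lambda$ everywhere. Second, if $v(x)=0$, the functions $v(x+r\,\cdot)/\sqrt H$ are locally bounded as $r\to0$, since $v$ is subharmonic. By Lemma~\ref{lem:compact}, they converge along a sequence to a stationary function which is homogeneous of degree $N(x,0+)$.

We claim that $N(x,0+)\ge1$ at every zero of a stationary function. If not, there are stationary homogeneous functions of degree less than $1$. Among them choose one, $v'$, which is invariant along a subspace $V$ of maximal dimension. Its frequency is less than $1$ everywhere. A blow-up at a zero $x\notin V$ would be invariant along $V+\R x$, so $\{v'=0\}=V$. If $V$ has codimension at least $2$, it is removable, and $v'$ is a nonnegative harmonic function with a zero. If $V$ is a hyperplane, then $v'$ is linear on each side and has degree $1$. Both cases are impossible, which proves the claim.

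Now let $v$ be stationary with at most linear growth. Then $N(x,\cdot)\equiv1$ at each zero $x$, so $v$ is homogeneous of degree $1$ about each of its zeros, including the origin. Hence its zero set is a subspace along which $v$ is invariant. By removability again, it is a hyperplane $\nu^\perp$. Thus $v=a(y\cdot\nu)_++b(y\cdot\nu)_-$, and $\divv S(v,v)=0$ forces $a=b$.\qed

\end{document}
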